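# An Exact Convergence Condition for Dai–Yuan Type Conjugate Gradient Methods with Negative Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** For functions that are bounded below and have a Lipschitz gradient, Dai and Yuan proved that a conjugate gradient method with weak Wolfe steps satisfies $\liminf\|g_k\|=0$ if the ratio $\beta_k/\beta_k^{DY}$ stays in $[-c,1]$, where $c=(1-\sigma)/(1+\sigma)$. We allow the gradient to have any concave modulus of continuity $\omega$ on the level set, and let the ratio range over $[-(1-\eta_k)c,1]$, where $\eta_k\in[0,1]$ is nonincreasing. We give a condition on $\omega$ and $\{\eta_k\}$ under which all these methods converge. Whenever the condition fails, one of them, with suitable strong Wolfe steps, converges to a nonstationary point of a function of two variables with modulus $\omega$. The theorem of Dai and Yuan is the case $\omega(s)=s$, $\eta_k=0$. Their whole interval guarantees convergence if and only if $\int_0^1ds/\omega(s)=\infty$. For Hölder gradients of exponent $\nu<1$, the margin $\eta_k=k^{-p}$ guarantees convergence if and only if $p\le\min\{1/2,\,2\nu/(1+\nu)\}$.

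**Keywords:** unconstrained optimization, conjugate gradient method, Wolfe conditions, modulus of continuity, global convergence

**AMS subject classification:** 49M37, 65K05, 90C30

## 1. Introduction

Dai and Yuan [5] found an interval of conjugate gradient parameters, containing both positive and negative values, on which the weak Wolfe line search gives descent and global convergence. Their result needs a Lipschitz gradient. This paper determines how closely the negative end of the interval may be approached when the gradient has an arbitrary modulus of continuity.

The problem is

$$\min f(x),\qquad x\in\mathbb R^n,\tag{1.1}$$

where $f$ has a continuous gradient $g$. With $g_k=g(x_k)$, a conjugate gradient method computes

$$x_{k+1}=x_k+\alpha_kd_k,\tag{1.2}$$

$$d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge2).\tag{1.3}$$

Write $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The Fletcher–Reeves (FR), Hestenes–Stiefel (HS) and Dai–Yuan (DY) parameters [7,9,4] are

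$$\beta_k^{FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{HS}=\frac{g_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}},\qquad \beta_k^{DY}=\frac{\|g_k\|^2}{d_{k-1}^Ty_{k-1}},\tag{1.4}$$

where the norm is Euclidean. Fix $0<\delta<\sigma<1$. The weak Wolfe conditions on the steplength $\alpha_k>0$ are

$$f(x_k)-f(x_{k+1})\ge-\delta\alpha_kg_k^Td_k,\tag{1.5}$$

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k.\tag{1.6}$$

The strong Wolfe conditions are (1.5) and

$$|g_{k+1}^Td_k|\le-\sigma g_k^Td_k.\tag{1.7}$$

Al-Baali [1] proved that the FR method converges under the strong conditions with $\sigma<1/2$. This was extended to $0\le\beta_k\le\beta_k^{FR}$ by Touati-Ahmed and Storey [15], and to $|\beta_k|\le\beta_k^{FR}$ by Gilbert and Nocedal [8]. For the weak conditions, put

$$r_k=\frac{\beta_k}{\beta_k^{DY}},\qquad c=\frac{1-\sigma}{1+\sigma}.\tag{1.8}$$

Theorem 2.3 of [5] assumes that $f$ is bounded below and that $g$ is Lipschitz continuous near the level set. It states that if

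$$-c\le r_k\le1,\tag{1.9}$$

then the directions are descent directions and $\liminf\|g_k\|=0$, unless some $g_k$ vanishes. This covers the hybrid methods

$$\beta_k=\max\{-c\beta_k^{DY},\min\{\beta_k^{HS},\beta_k^{DY}\}\},\tag{1.10}$$

$$\beta_k=\max\{0,\min\{\beta_k^{HS},\beta_k^{DY}\}\}.\tag{1.11}$$

Related work treats larger families of parameters [2,6], removes the sufficient descent condition [3], and covers vector optimization [12]. These analyses keep the Lipschitz condition. It is classical that uniform continuity of $g$ suffices if the angle between $d_k$ and $-g_k$ stays away from $\pi/2$ (see [16]), but (1.9) gives no such bound. Li, Ni and Zhang [10] avoid the Lipschitz condition by modifying the method.

The proof in [5] does not extend to Hölder gradients. If $\|g_k\|$ is bounded away from zero and $g$ has Hölder exponent $\nu$, that proof bounds the $k$th decrease of $f$ from below by a multiple of $k^{-(1+\nu)/(2\nu)}$. This is summable for every $\nu<1$.

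To go further we use the sign of $\beta_k$. Its importance for the Polak–Ribière–Polyak method was recognized by Powell [14] and by Gilbert and Nocedal [8]. The latter used the fact that nonnegative parameters prevent long search directions from reversing. Here we show that the changes of gradient forced by (1.6) accumulate while $\beta_k\ge0$, whereas a negative parameter can cancel them. We therefore study the bounds

$$-(1-\eta_k)c\le r_k\le1,\qquad\text{where } 1\ge\eta_1\ge\eta_2\ge\cdots\ge0.\tag{1.12}$$

Throughout the paper, $\{\eta_k\}$ is a sequence of this kind.

A *modulus* is a continuous, concave, strictly increasing function $\omega$ on $[0,1]$ with $\omega(0)=0$ and $\omega(1)=1$. Define

$$\psi(b)=\frac{\omega^{-1}(b)}{b}\quad(0<b\le1),\qquad \psi(b)=1\quad(b>1).\tag{1.13}$$

Since $\omega^{-1}$ is convex, $\psi$ is nondecreasing and $0<\psi\le1$. Call a sequence of positive integers $\{q_k\}$ *admissible* if $|q_{k+1}-q_k|\le1$ for all $k$. Our condition is

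$$\sum_{k\ge1}\frac1{q_k}\,\psi\!\left(\varepsilon\,\frac{1+\eta_kq_k}{\sqrt{q_k}}\right)=\infty\quad\text{for all }\varepsilon>0\text{ and all admissible }\{q_k\}.\tag{1.14}$$

For $\omega(s)=s$ it always holds, because $\psi\equiv1$ and $q_k\le q_1+k$.

In section 2 we prove that (1.14) gives convergence of every method satisfying (1.12) with weak Wolfe steps, if $f$ is bounded below and $g$ has modulus $\omega$ on the level set. In section 3 we construct a counterexample in $\mathbb R^2$ for every pair $\omega,\{\eta_k\}$ that violates (1.14). Section 4 reduces (1.14) to explicit tests, one of which changes form at the Hölder exponent $1/3$, and treats the methods (1.10) and (1.11). The last section discusses the scope of the results.

## 2. Methods satisfying the bounds (1.12)

We work under the following assumption, in which $\omega$ is a given modulus.

**Assumption 2.1.**

(1) $f$ is bounded below on $\mathcal L=\{x:f(x)\le f(x_1)\}$.

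(2) $f$ is continuously differentiable near $\mathcal L$, and there are $L>0$ and $\rho\in(0,1]$ such that

$$\|g(x)-g(y)\|\le L\,\omega(\|x-y\|)\quad\text{for }x,y\in\mathcal L,\ \|x-y\|\le\rho.\tag{2.1}$$

Every gradient that is uniformly continuous on $\mathcal L$ satisfies (2.1) for some modulus. Indeed, for small $\rho$ the oscillation of $g$ over distances at most $\min\{s,\rho\}$ is a bounded function of $s$. Take its least concave majorant on $[0,1]$, add $s$, and normalize. In particular, every $f\in C^1(\mathbb R^n)$ with a bounded level set is included.

We use (2.1) in the following form. For $x,y\in\mathcal L$ and $0<b\le\omega(\rho)$,

$$\|g(x)-g(y)\|\ge Lb\quad\Longrightarrow\quad\|x-y\|\ge\omega^{-1}(b)=b\,\psi(b).\tag{2.2}$$

For a method with descent directions and weak Wolfe steps, put

$$h_k=\frac{-g_k^Td_k}{\|d_k\|},\qquad a_k=-g_k^Ts_k=h_k\|s_k\|.$$

Conditions (1.5), (1.6) and assumption 2.1(1) give

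$$\sum_{k\ge1}a_k<\infty,\qquad \|y_k\|\ge(1-\sigma)h_k.\tag{2.3}$$

The first lemma extends the second relation in (2.3) to a block of steps with nonnegative parameters.

**Lemma 2.2.** *Let (1.2), (1.3) generate descent directions and steps satisfying (1.6). Let $i\le j$, let $\beta_k\ge0$ for $i<k\le j$, and let $\|g_k\|\ge\gamma>0$ for $i\le k\le j$. Then the diameter $\Omega$ of $\{g_i,\dots,g_{j+1}\}$ satisfies*

$$\Omega\ge\frac{(1-\sigma)^2}{8}\min\Big\{\gamma,\sum_{k=i}^jh_k\Big\}.\tag{2.4}$$

*Proof.* We may assume that $\Omega\le(1-\sigma)\gamma/8$. By (1.6),

$$h_k\le\frac{\Omega}{1-\sigma}\le\frac\gamma8\qquad(i\le k\le j).\tag{2.5}$$

Since $\beta_k=0$ would give $h_k=\|g_k\|$, we have $\beta_k>0$ for $i<k\le j$. Set $\kappa_i=1/\|d_i\|$, $\kappa_k=\kappa_{k-1}/\beta_k$ and $v_k=\kappa_kd_k$. Then $\|v_i\|=1$ and $v_k=v_{k-1}-\kappa_kg_k$. Put

$$b_k=-g_k^Tv_k=h_k\|v_k\|,\qquad S=\sum_{k=i+1}^j\kappa_k\|g_k\|^2.$$

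We have $\big|\|v_k\|-1\big|\le S/\gamma$. Also $g_j^Tg_k\ge\|g_k\|^2-\Omega\|g_k\|\ge\frac78\|g_k\|^2$, so

$$b_j=-g_j^Tv_i+\sum_{k=i+1}^j\kappa_kg_j^Tg_k\ge b_i-\Omega+\frac78S.$$

On the other hand, (2.5) gives $b_j\le\Omega/(1-\sigma)+S/8$. Hence $b_i+\frac34S\le2\Omega/(1-\sigma)$, and

$$b_i+S\le\frac{8\Omega}{3(1-\sigma)}\le\frac\gamma3.\tag{2.6}$$

In particular, $\|v_k\|\ge2/3$.

By (1.6), $b_k\le\sigma b_{k-1}+\kappa_k\|g_k\|^2$ for $i<k\le j$. Summation gives $(1-\sigma)\sum_{k=i}^jb_k\le b_i+S$. With (2.6), we obtain

$$\sum_{k=i}^jh_k\le\frac32\sum_{k=i}^jb_k\le\frac{4\Omega}{(1-\sigma)^2},$$

which implies (2.4). □

We record the signs of the parameters in two sequences. Let $T_1=\tau_1=1$, and for $k\ge2$ let

$$(T_k,\tau_k)=\begin{cases}(T_{k-1}+1,\ \tau_{k-1}+1)&\text{if }\beta_k\ge0,\\ ((1-\eta_k)T_{k-1}+1,\ 1)&\text{if }\beta_k<0.\end{cases}\tag{2.7}$$

Thus $\tau_k$ counts the steps since the latest negative parameter. The next lemma takes the place of the condition of Zoutendijk [17] and Wolfe [16].

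**Lemma 2.3.** *Let assumption 2.1 hold, and let (1.2), (1.3) generate descent directions and weak Wolfe steps. Suppose that, for some $\gamma>0$ and all $k$,*

$$\|g_k\|\ge\gamma,\qquad h_k\ge\gamma/\sqrt{T_k}.\tag{2.8}$$

*Then there is $\varepsilon_0>0$ such that*

$$\sum_{k\ge1}\frac1{T_k}\psi\Big(\frac{\varepsilon_0\tau_k}{\sqrt{T_k}}\Big)<\infty.\tag{2.9}$$

*Proof.* Put

$$z_k=\min\{\tau_k,\sqrt{T_k}\},\qquad m_k=\lceil z_k/2\rceil,\qquad J_k=\{k-m_k+1,\dots,k\}.$$

Since $z_k\ge1$, we have $m_k\le z_k\le2m_k$. As $m_k\le\tau_k$, every index in $J_k$ after the first has a nonnegative parameter. Therefore

$$T_j=T_k-(k-j),\qquad\tau_j=\tau_k-(k-j)\qquad(j\in J_k).\tag{2.10}$$

By (2.8), $\sum_{j\in J_k}h_j\ge\gamma m_k/\sqrt{T_k}$, and this lower bound is at most $\gamma$. Define $\varepsilon_0$ by

$$2\varepsilon_0=\min\{\omega(\rho),\,(1-\sigma)^2\gamma/(8L)\}.$$

Lemma 2.2 and (2.2) show that

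$$\sum_{j\in J_k}\|s_j\|\ge\frac{2\varepsilon_0m_k}{\sqrt{T_k}}\,\psi\Big(\frac{2\varepsilon_0m_k}{\sqrt{T_k}}\Big).$$

Since $a_j\ge\gamma\|s_j\|/\sqrt{T_k}$ for $j\in J_k$, it follows that

$$\frac1{m_k}\sum_{j\in J_k}a_j\ge\frac{2\gamma\varepsilon_0}{T_k}\psi\Big(\frac{\varepsilon_0z_k}{\sqrt{T_k}}\Big)\ge\frac{2\gamma\varepsilon_0\psi(\varepsilon_0)}{T_k}\psi\Big(\frac{\varepsilon_0\tau_k}{\sqrt{T_k}}\Big).\tag{2.11}$$

The last inequality holds for both possible values of $z_k$, because $\psi\le1$.

Now fix $j$. If $j\in J_k$, then (2.10) gives $z_j\le z_k\le z_j+k-j$. Together with $k-j\le m_k-1<z_k/2$, this yields $k-j<z_j\le2m_j$. So $j$ belongs to at most $2m_j$ of the sets $J_k$, and each of them has $m_k\ge m_j$. The sum over $k$ of the left side of (2.11) is therefore at most $2\sum_ja_j$, which is finite. □

For an admissible sequence $\{q_k\}$, we write

$$B_k=\frac{1+\eta_kq_k}{\sqrt{q_k}}.\tag{2.12}$$

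The monotonicity of $\{\eta_k\}$ implies that

$$B_k\le\sqrt2\,B_i\qquad\text{if } i\le k\text{ and }\tfrac12\le q_k/q_i\le2.\tag{2.13}$$

The following lemma removes the unknown signs from (2.9).

**Lemma 2.4.** *If the sequences (2.7) satisfy (2.9), then (1.14) fails.*

*Proof.* Let $q_1=1$ and $q_k=\max\{q_{k-1}-1,\lceil T_k\rceil\}$. Since $T_k\le T_{k-1}+1$, this sequence is admissible. Let $K=\{k:q_k=\lceil T_k\rceil\}$. We first show that

$$\eta_kT_k\le4\tau_k\qquad(k\in K).\tag{2.14}$$

If no negative parameter has occurred up to index $k$, then $T_k=\tau_k$ and (2.14) holds. Otherwise the latest one has index $i=k-\tau_k+1$, and $T_k=(1-\eta_i)T_{i-1}+\tau_k$. Since $k\in K$,

$$T_k+1>q_k\ge q_{i-1}-\tau_k\ge T_{i-1}-\tau_k.$$

Hence $\eta_iT_{i-1}<2\tau_k+1\le3\tau_k$. Thus $\eta_kT_k\le\eta_i(T_{i-1}+\tau_k)\le4\tau_k$, which is (2.14).

For $k\in K$ we have $T_k\le q_k\le2T_k$, so (2.14) gives $B_k\le9\tau_k/\sqrt{T_k}$. By (2.9),

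$$\sum_{k\in K}\frac1{q_k}\psi(\varepsilon_0B_k/9)<\infty.\tag{2.15}$$

If $k\notin K$, then $q_k=q_{k-1}-1$. Let $k'$ be the largest index below $k$ with $q_{k'-1}=q_k$ and $q_{k'}=q_k+1$. It exists because $q_1=1$, and it belongs to $K$. The map $k\mapsto k'$ is injective, since between two descents to the same value the sequence must rise from that value. By (2.13) and $9\sqrt2<13$,

$$\frac1{q_k}\psi(\varepsilon_0B_k/13)\le\frac2{q_{k'}}\psi(\varepsilon_0B_{k'}/9).$$

With (2.15), this shows that the series in (1.14) converges for $\varepsilon=\varepsilon_0/13$. □

We can now prove the convergence theorem. The descent property and the relations (2.17)–(2.19) are due to Dai and Yuan [5]. We derive them again to show that they use no Lipschitz condition.

**Theorem 2.5.** *Let assumption 2.1 hold with modulus $\omega$, and let $\omega$ and $\{\eta_k\}$ satisfy (1.14). Let the method (1.2), (1.3) use weak Wolfe steps and any parameters satisfying (1.12). If no $g_k$ vanishes, then $g_k^Td_k<0$ for all $k$, and*

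$$\liminf_{k\to\infty}\|g_k\|=0.\tag{2.16}$$

*Proof.* Clearly $g_1^Td_1<0$. Suppose that $g_{k-1}^Td_{k-1}<0$. By (1.6),

$$l_{k-1}:=\frac{g_k^Td_{k-1}}{g_{k-1}^Td_{k-1}}\le\sigma,$$

so $\beta_k^{DY}$ is defined and positive. Since $0\le1-r_k\le1+c$,

$$D_k:=1-(1-r_k)l_{k-1}\ge1-(1+c)\sigma=c.$$

Taking the inner product of (1.3) with $g_k$ gives

$$g_k^Td_k=-\frac{D_k}{1-l_{k-1}}\|g_k\|^2<0.\tag{2.17}$$

The descent property follows by induction.

Put $u_k=d_k/(-g_k^Td_k)$, $t_k=\|u_k\|^2=h_k^{-2}$ and $\xi_k=r_k/D_k$. By (1.3) and (2.17),

$$u_k=\xi_ku_{k-1}-\frac{1-\xi_kl_{k-1}}{\|g_k\|^2}\,g_k.\tag{2.18}$$

Since $g_k^Tu_{k-1}=-l_{k-1}$, squaring gives

$$t_k=\xi_k^2t_{k-1}+\frac{1-\xi_k^2l_{k-1}^2}{\|g_k\|^2}.\tag{2.19}$$

If $\beta_k\ge0$, then $D_k-r_k=(1-r_k)(1-l_{k-1})\ge0$, so $0\le\xi_k\le1$. If $\beta_k<0$, then $|\xi_k|\le|r_k|/c\le1-\eta_k$.

Suppose that (2.16) is false, so that $\|g_k\|\ge\gamma>0$ for all $k$. Since $t_1=\|g_1\|^{-2}$, comparison of (2.19) with (2.7) gives $\gamma^2t_k\le T_k$. Thus (2.8) holds, and lemmas 2.3 and 2.4 contradict (1.14). □

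The same lemmas extend the result of Gilbert and Nocedal [8].

**Corollary 2.6.** *Let assumption 2.1 and (1.14) hold. Let the method (1.2), (1.3) use strong Wolfe steps with $\sigma<1/2$, and let $-(1-\eta_k)\beta_k^{FR}\le\beta_k\le\beta_k^{FR}$. Then either some $g_k$ vanishes or (2.16) holds.*

*Proof.* As in [1,8], the numbers $\theta_k=-g_k^Td_k/\|g_k\|^2$ satisfy $\theta_1=1$ and

$$|\theta_k-1|=\frac{|\beta_kg_k^Td_{k-1}|}{\|g_k\|^2}\le\sigma\theta_{k-1}.$$

By induction, $1-2\sigma\le\theta_k\le2$. Squaring (1.3) then gives $\|d_k\|^2\le3\|g_k\|^2+\beta_k^2\|d_{k-1}\|^2$. If $\|g_k\|\ge\gamma$ for all $k$, it follows that $\|d_k\|^2/\|g_k\|^4\le3T_k/\gamma^2$. Hence (2.8) holds with $(1-2\sigma)\gamma/\sqrt3$ in place of $\gamma$, and lemmas 2.3 and 2.4 again contradict (1.14). □

## 3. Optimality of the condition (1.14)

In this section we suppose that (1.14) fails. Thus, for some $\varepsilon>0$ and some admissible $\{q_k\}$,

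$$\sum_{k\ge1}\frac1{q_k}\psi(\varepsilon B_k)<\infty.\tag{3.1}$$

We construct a method satisfying (1.12) that converges to a nonstationary point. As in the example of [5], the ratio $l_k$ is held constant. As in Powell's examples [14], the iteration is prescribed first and the function is fitted to it. The new feature is that runs of DY steps alternate with single negative parameters, at times determined by $\{q_k\}$.

We first note that (3.1) implies

$$q_k\to\infty,\qquad B_k\to0.\tag{3.2}$$

The first limit holds because the $k$th term of (3.1) is at least $q_k^{-1}\psi(\varepsilon/\sqrt{q_k})$, a positive decreasing function of $q_k$. For the second, let $k$ be large and consider the integers $i\in[k-q_k/4,k]$. There are at least $q_k/4$ of them. They satisfy $i\ge k/2$ and $3/4\le q_i/q_k\le5/4$. By (2.13), their terms in (3.1) add up to at least $\frac15\psi(\varepsilon B_k/\sqrt2)$. This must tend to zero, so $B_k\to0$.

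Put $\lambda=(1-\sigma^2)/4$. By (3.2), we can fix $k_0\ge2$ such that

$$36B_k\le1,\qquad\lambda q_k\ge100,\qquad2\sqrt{q_k/c}+1\le q_k/20\qquad(k\ge k_0).\tag{3.3}$$

*The recurrence.* For $k\ge k_0$ we take vectors in $\mathbb R^2$ of the form

$$g_k=(p_k,1)^T,\qquad u_k=(U_k,-1-p_kU_k)^T.$$

We start from $p_{k_0}=0$ and $U_{k_0}=\sqrt{\lambda q_{k_0}-1}$, and continue by

$$p_k=p_{k-1}+\frac{1-\sigma}{U_{k-1}},\qquad U_k=\xi_kU_{k-1}-\frac{(1-\sigma\xi_k)p_k}{1+p_k^2}.\tag{3.4}$$

The number $\xi_k$, with $1/2\le|\xi_k|\le1$, will be chosen after $p_k$ is known. These definitions give

$$g_k^Tu_k=-1,\qquad g_k^Tu_{k-1}=-\sigma,\qquad u_k=\xi_ku_{k-1}-w_kg_k,\quad w_k=\frac{1-\sigma\xi_k}{\|g_k\|^2}.\tag{3.5}$$

In the third relation, both sides have the same first component and the same inner product with $g_k$. Hence $t_k=\|u_k\|^2$ satisfies

$$t_k=\xi_k^2t_{k-1}+\frac{1-\sigma^2\xi_k^2}{1+p_k^2}.\tag{3.6}$$

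If $|p_k|\le1$ and $t_k\ge100$, then $t_k\le U_k^2+(1+|U_k|)^2$ shows that $|U_k|>4$. The last term in (3.4) has absolute value at most $1$. For such $k$ we therefore have

$$\tfrac12\sqrt{t_k}\le|U_k|\le\sqrt{t_k},\qquad\operatorname{sign}U_{k+1}=\operatorname{sign}(\xi_{k+1}U_k).\tag{3.7}$$

*The choice of the parameters.* We define indices $k_0<k_1<\cdots$ such that, with $Q_j=q_{k_j}$ and $e_j=\operatorname{sign}U_{k_j}$,

$$t_{k_j}=\lambda Q_j,\qquad-1\le e_jp_{k_j}\le0.\tag{3.8}$$

This holds for $j=0$. Given $k_j$, let $k_{j+1}$ be the first $k>k_j$ with $e_jp_k\ge32B_{k_j}$, taking $\xi_k=1$ for $k_j<k<k_{j+1}$. Put $m_j=k_{j+1}-k_j$.

Induction with (3.3), (3.6) and (3.7) shows that, for $k_j\le k<k_{j+1}$, we have $|p_k|\le1$, $t_k\ge\lambda Q_j$, $\operatorname{sign}U_k=e_j$ and

$$0<e_j(p_{k+1}-p_k)=\frac{1-\sigma}{|U_k|}\le4\sqrt{c/Q_j}\le\frac4{\sqrt{Q_j}}\le4B_{k_j}.\tag{3.9}$$

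Here we used $(1-\sigma)/\sqrt\lambda=2\sqrt c$. Each step with $\xi_k=1$ increases $t_k$ by an amount in $[2\lambda,4\lambda]$. While $k-k_j\le Q_j/20$, we thus have $t_k\le2\lambda Q_j$, and the increment in (3.9) is at least $\sqrt{c/Q_j}$. The quantity $e_jp_k$ has to rise by at most $2$ and by at least $32B_{k_j}$. By (3.3) and (3.9), $k_{j+1}$ is finite and

$$8(1+\eta_{k_j}Q_j)\le m_j\le Q_j/20,\qquad|p_{k_{j+1}}|\le36B_{k_j}\le1.\tag{3.10}$$

Now let $k=k_{j+1}$, and let $t^+$ be the value of (3.6) for $\xi_k^2=1$. Then (3.6) reads

$$t_k=t^+-(1-\xi_k^2)\big(t^+-\|g_k\|^{-2}\big).$$

To obtain $t_k=\lambda Q_{j+1}$, we choose $\xi_k<0$ with

$$1-\xi_k^2=\frac{t^+-\lambda Q_{j+1}}{t^+-\|g_k\|^{-2}}.$$

We know that $t^+-\lambda Q_j\in[2\lambda m_j,4\lambda m_j]$ and $|Q_{j+1}-Q_j|\le m_j$. So the numerator lies in $[\lambda m_j,5\lambda m_j]$, and the denominator lies in $[\lambda Q_j/2,2\lambda Q_j]$. By (3.10),

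$$4\eta_k\le\frac{m_j}{2Q_j}\le1-\xi_k^2\le\frac{10m_j}{Q_j}\le\frac12.\tag{3.11}$$

Thus $\xi_k$ exists and lies in $(-1,-1/2]$. By (3.7), $e_{j+1}=-e_j$, and (3.8) holds for $j+1$.

*The function.* Let $M=\max\{1,51/\varepsilon\}$, and define the convex function

$$F(X,Y)=\phi(X)+Y,\qquad\phi(X)=M\int_0^{|X|}\omega(\min\{s,1\})\,ds.\tag{3.12}$$

Since $\omega$ is increasing and subadditive, $\nabla F$ satisfies (2.1) on $\mathbb R^2$ with $L=2M$ and $\rho=1$.

Let $X_k\in[-1,1]$ be the solution of $\phi'(X_k)=p_k$. Put

$$a_k=\frac{X_{k+1}-X_k}{U_k},\qquad x_{k_0}=0,\qquad x_{k+1}=x_k+a_ku_k\qquad(k\ge k_0).$$

By (3.4), $a_k>0$. The first component of $x_k$ is $X_k$, so $\nabla F(x_k)=g_k$. Convexity and (3.5) give

$$\sigma a_k\le F(x_k)-F(x_{k+1})\le a_k.\tag{3.13}$$

We claim that $\sum a_k<\infty$. Since $X_k$ is monotone for $k_j\le k\le k_{j+1}$, (3.7) gives

$$\sum_{k=k_j}^{k_{j+1}-1}a_k\le\frac{2(|X_{k_j}|+|X_{k_{j+1}}|)}{\sqrt{\lambda Q_j}}.$$

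By (3.10), consecutive values of $Q_j$ differ by a factor of at most $2$. It is therefore enough to show that $\sum_j|X_{k_{j+1}}|/\sqrt{Q_j}<\infty$.

Let $j\ge1$. From (3.10),

$$1+\eta_{k_j}Q_j\le2(1+\eta_{k_{j-1}}Q_{j-1})\le m_{j-1}/4.$$

For $k_{j-1}\le k<k_j$ we have $1/2\le Q_j/q_k\le2$, and hence $36B_{k_j}/M\le\varepsilon B_k$ by (2.13). Since $|X_{k_{j+1}}|\le\omega^{-1}(36B_{k_j}/M)$, we get

$$\frac{|X_{k_{j+1}}|}{\sqrt{Q_j}}\le36\,\frac{1+\eta_{k_j}Q_j}{Q_j}\,\psi\Big(\frac{36B_{k_j}}M\Big)\le18\sum_{k=k_{j-1}}^{k_j-1}\frac1{q_k}\psi(\varepsilon B_k).$$

The claim now follows from (3.1).

By (3.13), $F(x_k)$ has a finite limit. By (3.2), (3.9) and (3.10), $p_k\to0$, so $X_k\to0$. Consequently $x_k$ converges to a point $x^*$ with $\nabla F(x^*)=(0,1)^T$.

*The first iterations.* It remains to start the method with $d_1=-g_1$. Let $v=(U_{k_0},-\sigma)^T$, and for $1\le k<k_0$ put

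$$u_k=\sigma^{k_0-1-k}v,\qquad g_k=-u_k/\|u_k\|^2.$$

Then (3.5) also holds for $2\le k\le k_0$, with $\xi_k=1$. Choose $R>\sup_{k\ge k_0}\|x_k\|$. For $k<k_0$, define $x_k=x_{k+1}-a_ku_k$ backwards, with any $a_k>0$ such that $a_{k_0-1}\|v\|>R$. These finitely many points are distinct and lie outside the ball $\|x\|\le R$.

Now take

$$f(x)=F(x)+\max\{0,\|x\|-R\}^2+P(x).$$

Here $P$ is a $C^\infty$ function with compact support outside that ball, chosen so that

$$\nabla f(x_k)=g_k,\qquad f(x_k)=f(x_{k+1})+a_k\qquad(k<k_0).$$

A sum of affine functions multiplied by cutoff functions with disjoint supports will do. The function $f$ is coercive. The two added terms have Lipschitz gradients and $s\le\omega(s)$, so assumption 2.1 holds with modulus $\omega$.

Finally, let $w_1=\|g_1\|^{-2}$, $d_k=u_k/w_k$ and $\alpha_k=a_kw_k$. By (3.5), the relations (1.2) and (1.3) hold with $\beta_k=\xi_kw_{k-1}/w_k$, and (1.7) holds with equality. Condition (1.5) follows from (3.13), the choice of $P$, and $\delta<\sigma$. Since $d_{k-1}^Ty_{k-1}=(1-\sigma)/w_{k-1}$,

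$$r_k=\frac{(1-\sigma)\xi_k}{1-\sigma\xi_k}.$$

Thus $r_k=1$ when $\xi_k=1$. At the other indices $r_k<0$, and (3.11) gives

$$1-\frac{|r_k|}c=\frac{1-|\xi_k|}{1+\sigma|\xi_k|}\ge\frac{1-\xi_k^2}4\ge\eta_k.$$

So (1.12) holds at every iteration. For $n>2$, add the squares of the remaining variables to $f$ and start them at zero. We have proved the converse of theorem 2.5.

**Theorem 3.1.** *Let $n\ge2$ and $0<\delta<\sigma<1$, and let $\omega$ and $\{\eta_k\}$ violate (1.14). Then there are a coercive function $f\in C^1(\mathbb R^n)$ satisfying assumption 2.1 with modulus $\omega$, and a method (1.2), (1.3) with strong Wolfe steps and parameters satisfying (1.12), whose iterates converge to a point $x^*$ with $\|g(x^*)\|=1$.*

## 4. Explicit conditions and the hybrid methods

By theorems 2.5 and 3.1, the bounds (1.12) guarantee convergence for a modulus $\omega$ in dimension $n\ge2$ exactly when (1.14) holds. We now evaluate this condition. The integral in part (2) below is the one in Osgood's uniqueness theorem for differential equations [13].

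**Theorem 4.1.**

*(1) Condition (1.14) holds for every modulus if and only if $\inf_k\eta_k>0$.*

*(2) For $\eta_k\equiv0$, condition (1.14) holds if and only if*

$$\int_0^1\frac{ds}{\omega(s)}=\infty.\tag{4.1}$$

*(3) For $\omega(s)=s^\nu$ with $0<\nu<1$, condition (1.14) is equivalent to*

$$\sum_{k\ge1}\frac1k\big(\sqrt k\,\eta_k\big)^{(1-\nu)/\nu}=\infty\qquad\text{if }\tfrac13\le\nu<1,\tag{4.2}$$

$$\sum_{k\ge1}\eta_k^{(1+\nu)/(2\nu)}=\infty\qquad\text{if }0<\nu\le\tfrac13.\tag{4.3}$$

*Proof.* Every admissible sequence satisfies

$$q_k\le q_1+k,\qquad B_k\ge\sqrt{\eta_k},\qquad B_k\ge\eta_k\sqrt{q_k}.\tag{4.4}$$

We also use the particular admissible sequence

$$q_1=1,\qquad q_k=\begin{cases}q_{k-1}+1&\text{if }(q_{k-1}+1)\eta_k\le1,\\ q_{k-1}&\text{otherwise.}\end{cases}\tag{4.5}$$

It has $\eta_kq_k\le1$, and hence $B_k\le2/\sqrt{q_k}$.

(1) If $\eta_k\ge\eta>0$, the $k$th term in (1.14) is at least $\psi(\varepsilon\sqrt\eta)/(q_1+k)$, so the series diverges.

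If $\eta_k\to0$, the sequence (4.5) tends to infinity, and $B_k\to0$. The function

$$\chi(b)=\min\big(\{1\}\cup\{2^{-k}:B_k\ge b\}\big),\qquad 0<b\le1,$$

is then positive and nondecreasing. Define a modulus by $\omega^{-1}(b)=H^{-1}\int_0^b\chi$, where $H=\int_0^1\chi$. For large $k$ we have $\psi(B_k)\le\chi(B_k)/H\le2^{-k}/H$. Thus (1.14) fails for this modulus.

(2) The function $q^{-1}\psi(\varepsilon/\sqrt q)$ decreases in $q$. By (4.4), it suffices to test $q_k=k$. By the integral test, the resulting series diverges if and only if $\int_0^1\psi(b)\,db/b=\infty$, whatever the value of $\varepsilon$. Changing the order of integration gives

$$\int_0^1\frac{\omega^{-1}(b)}{b^2}\,db=\int_0^1\!\int_{\omega(s)}^1\frac{db}{b^2}\,ds=\int_0^1\frac{ds}{\omega(s)}-1.$$

(3) Put $\mu=(1-\nu)/\nu$, so that $\psi(b)=\min\{1,b\}^\mu$. In view of (3.2), condition (1.14) fails if and only if

$$\sum_{k\ge1}B_k^\mu/q_k<\infty\tag{4.6}$$

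for some admissible sequence.

Let $\nu\ge1/3$, that is, $\mu\le2$. By (4.4),

$$B_k^\mu/q_k\ge\eta_k^\mu(q_1+k)^{\mu/2-1},$$

so (4.2) excludes (4.6). Conversely, for $q_k=k$,

$$B_k^\mu/q_k\le2^\mu\big(k^{-1-\mu/2}+\eta_k^\mu k^{\mu/2-1}\big).$$

This is summable if (4.2) fails.

Let $\nu\le1/3$, that is, $\mu\ge2$. The exponent in (4.3) is $1+\mu/2$. By (4.4),

$$B_k^\mu/q_k=B_k^{\mu-2}\,(B_k^2/q_k)\ge\eta_k^{1+\mu/2},$$

so (4.3) excludes (4.6). Conversely, suppose that (4.3) fails, and use the sequence (4.5). Then $B_k^\mu/q_k\le2^\mu q_k^{-1-\mu/2}$. The indices at which $q_k$ increases contribute a finite sum, because their values of $q_k$ are distinct. At the other indices $k\ge2$ we have $1/q_k\le2\eta_k$, so these also contribute a finite sum. Hence (4.6) holds. □

By part (2), the whole interval (1.9) remains valid for $\omega(s)=s(1+\log(1/s))$, but for no Hölder class with $\nu<1$. A comparable separation between Lipschitz and Hölder continuity, for the Hessian in the two-dimensional DFP method, was found in [11].

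For $\eta_k=k^{-p}$ with $p\ge0$, part (3) says that convergence is guaranteed exactly when

$$p\le\min\Big\{\frac12,\ \frac{2\nu}{1+\nu}\Big\}.\tag{4.7}$$

The two cases come from different choices of $q_k$ in section 3. For $\nu>1/3$ the critical choice is $q_k=k$, which lets $\|u_k\|^2$ grow linearly and places about $1+k\eta_k$ DY steps between negative parameters. For $\nu<1/3$ it is (4.5), which keeps $\eta_kq_k\le1$ and so permits frequent negative parameters.

We turn to the two hybrid methods. The method (1.11) satisfies (1.12) with $\eta_k\equiv1$. The method (1.10) may take $r_k=-c$, so one may ask whether the examples of section 3 affect it. They do not, because it takes this value only after a large relative change of gradient. This is the mechanism of Property (*) in [8].

**Proposition 4.2.** *Let assumption 2.1 hold for some modulus. Then each of the methods (1.10) and (1.11), with weak Wolfe steps, either reaches a stationary point or satisfies (2.16).*

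*Proof.* For (1.11), apply theorems 2.5 and 4.1(1). For (1.10), the descent property and (2.19) hold as before, with $|\xi_k|\le1$. Moreover, $|r_k|\le\|y_{k-1}\|/\|g_k\|$.

Suppose that $\|g_k\|\ge\gamma>0$ for all $k$, so that $\gamma^2t_k\le k$. Let $E=\{k\ge2:\|y_{k-1}\|>c\gamma/2\}$. By (2.2), $\|s_{k-1}\|$ is bounded away from zero on $E$. Hence (2.3) gives $\sum_{k\in E}k^{-1/2}<\infty$, and $E$ has density zero.

For $k\ge2$ outside $E$, we have $|\xi_k|\le|r_k|/c\le1/2$. Summing (2.19) yields

$$\frac34\sum_{2\le k\le N,\ k\notin E}\gamma^2t_{k-1}\le N.$$

Therefore $\gamma^2t_k\le2$, that is, $h_k\ge\gamma/\sqrt2$, for infinitely many $k$. By (2.2) and the second relation in (2.3), $a_k$ is bounded away from zero at these indices. This contradicts $\sum a_k<\infty$. □

## 5. Conclusions and discussions

We have extended the convergence theorem of Dai and Yuan [5] from Lipschitz gradients to gradients with any concave modulus of continuity. For nonincreasing margins $\eta_k$ and $n\ge2$, condition (1.14) is necessary and sufficient for all methods satisfying (1.12) to converge under the weak Wolfe line search.

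The two ends of the interval (1.9) play the same role in the estimate (2.19), but they need different amounts of smoothness. Any fixed margin at the negative end makes uniform continuity of the gradient sufficient. With no margin, Osgood's condition is required. For Hölder gradients, (4.2) and (4.3) describe exactly how fast the margin may vanish.

Like theorem 3.1 of [5], the necessity statement concerns the worst choice of parameters and Wolfe steps. A particular formula can do better, as proposition 4.2 shows, and so might a particular line search. The monotonicity of $\{\eta_k\}$ is used in both directions of the proof, and we have not determined the exact condition for nonmonotone margins.

## References

[1] M. Al-Baali, Descent property and global convergence of the Fletcher–Reeves method with inexact line search, IMA J. Numer. Anal. 5 (1985) 121–124.

[2] Y.H. Dai, A family of hybrid conjugate gradient methods for unconstrained optimization, Math. Comp. 72 (2003) 1317–1328.

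[3] Y.H. Dai, J. Han, G. Liu, D. Sun, H. Yin and Y. Yuan, Convergence properties of nonlinear conjugate gradient methods, SIAM J. Optim. 10 (1999) 345–358.

[4] Y.H. Dai and Y. Yuan, A nonlinear conjugate gradient method with a strong global convergence property, SIAM J. Optim. 10 (1999) 177–182.

[5] Y.H. Dai and Y. Yuan, An efficient hybrid conjugate gradient method for unconstrained optimization, Ann. Oper. Res. 103 (2001) 33–47.

[6] Y.H. Dai and Y. Yuan, A three-parameter family of nonlinear conjugate gradient methods, Math. Comp. 70 (2001) 1155–1167.

[7] R. Fletcher and C. Reeves, Function minimization by conjugate gradients, Comput. J. 7 (1964) 149–154.

[8] J.C. Gilbert and J. Nocedal, Global convergence properties of conjugate gradient methods for optimization, SIAM J. Optim. 2 (1992) 21–42.

[9] M.R. Hestenes and E. Stiefel, Methods of conjugate gradients for solving linear systems, J. Res. Nat. Bur. Standards 49 (1952) 409–436.

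[10] B. Li, T. Ni and Z. Zhang, A modified nonlinear conjugate gradient algorithm for functions with non-Lipschitz gradient, arXiv:2204.07930 (2022).

[11] B. Liu, Z. Wang, Z. Wen, L. Zhang and Y. Yuan, On the nonconvergence of the DFP method, arXiv:2608.21708 (2026).

[12] L.R. Lucambio Pérez and L.F. Prudente, On the Fletcher–Reeves and Dai–Yuan conjugate gradient methods for vector optimization, arXiv:2611.37617 (2026).

[13] W.F. Osgood, Beweis der Existenz einer Lösung der Differentialgleichung $dy/dx=f(x,y)$ ohne Hinzunahme der Cauchy–Lipschitz'schen Bedingung, Monatsh. Math. Phys. 9 (1898) 331–345.

[14] M.J.D. Powell, Nonconvex minimization calculations and the conjugate gradient method, in: *Lecture Notes in Mathematics* 1066 (Springer, Berlin, 1984) pp. 122–141.

[15] D. Touati-Ahmed and C. Storey, Efficient hybrid conjugate gradient techniques, J. Optim. Theory Appl. 64 (1990) 379–397.

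[16] P. Wolfe, Convergence conditions for ascent methods, SIAM Rev. 11 (1969) 226–235.

[17] G. Zoutendijk, Nonlinear programming, computational methods, in: *Integer and Nonlinear Programming*, ed. J. Abadie (North-Holland, Amsterdam, 1970) pp. 37–86.
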